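# THE MINIMAX REGRET OF THE SEQUENTIAL COMPOUND DECISION PROBLEM WITH FINITELY MANY STATES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** In a sequential compound decision problem the same decision problem arises $N$ times. The states form an arbitrary sequence which is never revealed, and the $k$th decision may use the first $k$ observations. The regret function is the average risk less the Bayes envelope $\phi$ at the empirical distribution of the states.

Following Robbins [10], Hannan [7] and Samuel [11], Van Ryzin [13] treated $m$ states and $n$ decisions. His main theorems give nonrandomized procedures whose regret function is $O(N^{-1/2})$ uniformly in the states. For testing between two distributions he also gave sufficient conditions for the rates $o(N^{-1/2})$ and $O(N^{-1}\log N)$. Later work added admissibility and more demanding benchmarks (Vardeman [14], [15]; Weissman et al. [16]). We know of no result giving the best rate for a general component problem.

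This paper determines that rate to within a factor $\log\log N$, for any $m$ and any compact set of loss vectors. Let $V_N$ be $N$ times the minimax value of the regret function. Let $\omega(s)$ be the largest second difference of $\phi$ on the simplex with step at most $s$. Theorems 4.1 and 4.1.1 state that

$$c\max_{k\le N}\,k\,\omega(k^{-1/2})\log(eN/k)\;\le\;V_N\;\le\;C\sum_{k=1}^N\omega(k^{-1/2}).\tag{1.1}$$

The constants do not depend on the loss or on the number of decisions. The upper bound needs only linear independence of the $m$ distributions, as in [13]. The lower bound needs their $\chi^2$ divergences to be finite.

Since $\omega(s)=O(s)$, the upper bound always gives at least the rate of [13]. The two sides of (1.1) have the same order when $\omega$ behaves like a power times a power of a logarithm, and their ratio is always $O(\log\log N)$. Theorem 5.2 shows that bounds in terms of $\omega$, uniform over problems, cannot reduce this ratio.

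Theorem 4.2 gives a bound of the same form for Van Ryzin's nonrandomized procedure. For two states, a truncated version of that procedure attains the right side of (1.1) (Theorem 5.1). Under the $\chi^2$ condition, his two sufficient conditions for testing are also necessary, and no procedure removes the logarithm from his rate $N^{-1}\log N$ (Corollary 5.1).

The closest earlier results concern the repeated game in which each state is revealed after the decision. Abernethy et al. [1] related its regret to the smoothness of $\phi$. Frongillo, Luo, Mehta and Schneider [6], building on [4], determined its minimax regret within a factor $m\log N$ for every proper loss, using one explicit randomized forecaster. For two states and curvature bounded near the endpoints, they obtained a sum like that in (1.1), and exact orders under regular variation of positive index. Their forecaster uses the state counts, which are unavailable here.

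We borrow minimax duality from [1], chaining with a negative quadratic term from Rakhlin and Sridharan [9], and doubly exponential chaining levels from Talagrand [12]. Lower bounds by mixtures of independent sequences appear in [1] and [6]. The proof of Theorem 4.2 uses the idea of [13] that estimation error can replace randomization, and the view of perturbation as smoothing in [2].

**2. Preliminaries.**

2.1. *The problem.* Let $P_1,\dots,P_m$, $m\ge2$, have densities $f=(f_1,\dots,f_m)$ with respect to a $\sigma$-finite measure $\mu$ on $\mathfrak X$. A decision is identified with its vector of losses, so that $d$ costs $d_\theta$ in state $\theta$. The decisions form a nonempty compact set $\mathfrak D\subset\mathbb R^m$. In [13], $\mathfrak D$ consists of the columns of the loss matrix.

Given $\boldsymbol\theta=(\theta_1,\theta_2,\dots)$, the observations $X_k$ are independent with laws $P_{\theta_k}$. A procedure $\mathbf t$ chooses its $k$th decision, possibly at random, from $X_1,\dots,X_k$. It is *strongly sequential* if it does not depend on $N$. Its average risk over $N$ stages is $R_N(\boldsymbol\theta,\mathbf t)$.

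2.2. *Notation.* We write $(u,v)$, $\|u\|$ and $uv$ for the inner product, Euclidean norm and componentwise product. The basis vectors are $\epsilon_i$, and $\mathbf 1$ is their sum. Put

$$\Pi=\{\xi:(\mathbf 1,\xi)=1\},\qquad \Xi=\{\xi\in\Pi:\xi\ge0\},\qquad p_N=N^{-1}\sum_{k\le N}\epsilon_{\theta_k}.$$

Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. For concave $\psi$ let $\delta\psi(\xi;v)=2\psi(\xi)-\psi(\xi+v)-\psi(\xi-v)\ge0$. For a positive integer $l$,

$$\delta\psi(\xi;lv)=\sum_{|i|<l}(l-|i|)\,\delta\psi(\xi+iv;v).\tag{2.1}$$

2.3. *Decision procedures.* A rule $t$ for the component problem has a risk vector $\rho(t)\in\mathbb R^m$. The Bayes envelope

$$\phi(\xi)=\min_t(\xi,\rho(t))=\int\min_{d\in\mathfrak D}(\xi,f(x)d)\,d\mu(x)$$

is concave, positively homogeneous and Lipschitz on $\mathbb R^m$. Let $d^*(\xi,x)$ be the lexicographically first minimizer, and $\rho^*(\xi)$ the risk vector of the rule $d^*(\xi,\cdot)$. The total regret and its minimax value are

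$$D_N(\boldsymbol\theta,\mathbf t)=N\{R_N(\boldsymbol\theta,\mathbf t)-\phi(p_N)\},\qquad V_N=\inf_{\mathbf t}\max_{\boldsymbol\theta}D_N(\boldsymbol\theta,\mathbf t).$$

Define

$$\omega(s)=\sup\{\delta\phi(p;v):p\pm v\in\Xi,\ \|v\|\le s\},$$

$$U_N=\sum_{k\le N}\omega(k^{-1/2}),\qquad B_N=\max_{k\le N}k\,\omega(k^{-1/2})\log(eN/k).$$

The function $\omega$ is nondecreasing, and constant for $s\ge1$. By (2.1),

$$\omega(ls)\le l^2\omega(s)\quad(l=1,2,\dots),\qquad \omega(s)\ge\omega(1)s^2/4\quad(s\le1).\tag{2.2}$$

If $\omega(1)=0$, then $\phi$ is affine on $\Xi$ and the rule $d^*(\mathbf 1/m,\cdot)$ has zero regret. We exclude this case from now on.

Two standard inequalities will be needed.

LEMMA 2.1. *Let $Y_1,\dots,Y_N$ be martingale differences with $|Y_k|\le K$, and let $\alpha>0$. For a predictable sequence $v$ put $Z(v)=\sum_k(Y_kv_k-\alpha v_k^2)$. Then $E\exp\{2\alpha Z(v)/K^2\}\le1$. For a family of $n$ such sequences,*

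$$E\max_v Z(v)^+\le K^2(2\alpha)^{-1}\log(n+1).$$

PROOF. Apply Hoeffding's lemma conditionally at each stage. For the second assertion, sum the exponentials over the family and the zero sequence, and use Jensen's inequality. ∎

LEMMA 2.2. *Let $T$ be the sum of $j-1\ge0$ independent copies of a bounded centered vector in $\mathbb R^r$ with nonsingular covariance, and fix $R>0$. There are constants independent of $j$ and $z$ such that*

$$P\{\|T-z\|\le R\}\le Cj^{-r/2}e^{-c\|z\|^2/j}.$$

PROOF. By Esseen's inequality [5], a sum of $n$ copies falls in any given ball of radius $R$ with probability at most $C(n+1)^{-r/2}$. This settles $\|z\|\le2R$. Otherwise split $T$ into two nearly equal halves. On the event in question, one half has norm at least $\|z\|/4$. Bound the probability of this by Hoeffding's inequality, and apply Esseen's inequality conditionally to the other half. ∎

**3. Sequential procedures and auxiliary lemmas.** We use two conditions.

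(A) The densities $f_1,\dots,f_m$ are linearly independent.

(B) $\kappa=\max_j\sum_i\int f_i^2/f_j\,d\mu<\infty$, where $0/0=0$.

Condition (B) holds for normal shifts, for Poisson laws with positive means, and whenever the likelihood ratios are bounded.

Under (A) there is a function $h:\mathfrak X\to\Pi$ with

$$E_\theta h(X)=\epsilon_\theta,\qquad H=\sup_x\|h(x)\|<\infty.$$

Indeed, take $\mu=\sum P_\theta$ and the basis dual to $f_1,\dots,f_m$ in their $L_2(\mu)$ span, and project its values orthogonally on $\Pi$. Necessarily $H\ge1$. Put $\bar h_k=k^{-1}\sum_{i\le k}h(X_i)$.

Call a measurable map $d:\Pi\times\mathfrak X\to\mathfrak D$ a *response* if

$$(\xi,f(x)d(\xi,x))\le(\xi,f(x)d(\xi',x))\quad\text{for all }\xi,\xi'\in\Pi\text{ and all }x.\tag{3.1}$$

The procedure $\mathbf t^d$ takes decision $d(\bar h_k,X_k)$ at stage $k$. For $d=d^*$ it is the procedure $\mathbf t^{**}$ of [13], up to the convention for ties.

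Let $\rho_d(\xi)$ be the risk vector of $d(\xi,\cdot)$, and put $\phi_d(\xi)=(\xi,\rho_d(\xi))$. This function is concave by (3.1). Let $\omega_d(s)$ be the supremum of $\delta\phi_d(\xi;v)$ over $\xi\pm v\in\Pi$ and $\|v\|\le s$. Again by (3.1),

$$\delta\phi_d(\xi;v)\le(v,\rho_d(\xi-v)-\rho_d(\xi+v)).\tag{3.2}$$

Next fix $N$ and replace $\omega$ by a more regular function. For $j\ge0$ put

$$s_j=2^jN^{-1/2},\qquad a_j=\omega(s_j)/s_j^2,\qquad w_j=\sum_{i\ge0}2^{-i/2}a_{(j-i)^+},\qquad\gamma_j=s_jw_j.$$

By (2.2), $a_j$ and $w_j$ are nonincreasing. Also $w_{j+1}=a_{j+1}+2^{-1/2}w_j$. Hence

$$\sqrt2\,\gamma_j\le\gamma_{j+1}\le2\gamma_j,\qquad \gamma_j\ge\sum_{i\le j}\omega(s_i)/s_i.\tag{3.3}$$

Moreover, with absolute constants,

$$\sum_jw_j\le C\sum_ja_j\le CU_N.\tag{3.4}$$

For the last step, if $s_j\le1$ there are at least $s_j^{-2}/4$ integers $k$ in $(s_j^{-2}/4,s_j^{-2}]$, and each has $\omega(k^{-1/2})\ge\omega(s_j)$. The terms with $s_j>1$ total at most $4\omega(1)/3$.

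Let $\gamma$ be the piecewise linear function with $\gamma(0)=0$ and $\gamma(s_j)=\gamma_j$. It is an increasing bijection of $[0,\infty)$. Checking at the nodes gives $\gamma(2t)\le2\gamma(t)$, and $\gamma(t)\le w_jt$ for $t\ge s_j$. Put

$$\Lambda(t)=t\gamma(t),\qquad \Psi(u)=|u|\,\gamma^{-1}(|u|).$$

Then

$$\Lambda(2t)\le4\Lambda(t),\qquad N\Lambda(s_0)=w_0,\qquad u^2\le w_j\Psi(u)\ \text{ if }|u|\ge\gamma_j.\tag{3.5}$$

For $q\in\Xi$ let $q^\circ=(1-s_0)q+s_0\mathbf 1/m$ and $\rho^\circ(q)=\rho^*(q^\circ)$.

LEMMA 3.1. *There is $A=A(m)$ such that for all $q\in\Xi$ and all vectors $\xi\ge0$,*

$$(\xi,\rho^\circ(q))-\phi(\xi)\le A\Big\{\Lambda(s_0)+\sum_i\Lambda(|\xi_i-q_i|)\Big\}.$$

PROOF. The left side $G(\xi)$ is convex, nonnegative and homogeneous, and $G(q^\circ)=0$. First take $p=q^\circ+\ell e\in\Xi$ with $\ell>0$ and $\|e\|=1$, and put $g(t)=G(q^\circ+te)$.

If $0\le t\le s_0/m$, both points $q^\circ\pm te$ lie in $\Xi$, so $g(t)\le g(t)+g(-t)\le\omega(s_0)$. Also $g(2t)\le2g(t)+\omega(t)$ when $0\le2t\le\ell$.

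Let $j$ be least with $s_j\ge\ell$. If $\ell>s_0/m$, put $t_i=2^{-i}\ell$ and let $n$ be least with $t_n\le s_0/m$. Then

$$\frac{g(\ell)}\ell\le\frac{\omega(s_0)}{t_n}+\sum_{i=1}^n\frac{\omega(t_i)}{2t_i}\le C\gamma_j.$$

Here we used (3.3), the bound $t_n>s_0/(2m)$, and the fact that each interval $(s_{l-1},s_l]$ contains at most one $t_i$. Since $\ell\le s_0+\|p-q\|$, in all cases $G(p)\le C\Lambda(s_0+\|p-q\|)$.

For general $\xi\ne0$ put $p=\xi/(\mathbf 1,\xi)$ and $\tau=\sum_i|\xi_i-q_i|$. Then $(\mathbf 1,\xi)\le1+\tau$ and $\|p-q\|\le2\min(\tau,1)$. Since $\Lambda(t)/t$ increases,

$$G(\xi)\le C(1+\tau)\Lambda(s_0+\min(\tau,1))\le C\Lambda(s_0+\tau).$$

The first inequality of (3.5) completes the proof. ∎

Unbiased estimates can leave $\Xi$, and $\omega$ says nothing about $\phi$ there. The next lemma deals with this by truncating the excess risk in each state at a level set by the probability of that state.

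LEMMA 3.2. *Let $\rho$ be a component risk vector and $q\in\Xi$. Put $u=(\rho^\circ(q)-\rho)/(2A)$ and $\tilde u_i=\max\{u_i,-\gamma(q_i)\}$. Then*

$$(q,\tilde u)\le\tfrac12\Lambda(s_0)-\tfrac12\sum_i\Psi(\tilde u_i).$$

PROOF. Let $\xi_i=q_i+\operatorname{sgn}(\tilde u_i)\gamma^{-1}(|\tilde u_i|)$. Then $\xi\ge0$, and $\xi_i=0$ whenever $\tilde u_i\ne u_i$. Also $\Lambda(|\xi_i-q_i|)=\Psi(\tilde u_i)$. As $(\xi,\rho)\ge\phi(\xi)$, Lemma 3.1 gives

$$(q,\tilde u)+\sum_i\Psi(\tilde u_i)=(\xi,\tilde u)=(\xi,u)\le\tfrac12\Lambda(s_0)+\tfrac12\sum_i\Psi(\tilde u_i).\qquad∎$$

The following maximal inequality is the main step of the upper bound.

LEMMA 3.3. *Let $Y_1,\dots,Y_N$ be martingale differences with $|Y_k|\le K$. Let $g_k\in\mathbb R$ and $\beta_k\ge0$ be predictable, and put $u_k(z)=\max\{g_k-z,-\beta_k\}$. With an absolute constant $C$,*

$$E\sup_{z\in\mathbb R}\sum_k\{Y_ku_k(z)-\tfrac12\Psi(u_k(z))\}\le C(1+K^2)\sum_jw_j.$$

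PROOF. For $l\ge0$ put $j(l)=2^l-1$, $W_l=w_{j(l)}$, $\Gamma_l=\gamma_{j(l)}$ and $\varepsilon_l=4^{-j(l)}$. By the definitions and the monotonicity of $w_j$,

$$N\varepsilon_l\Gamma_l^2=W_l^2,\qquad \sum_l2^lW_l\le2\sum_jw_j.\tag{3.6}$$

At level $l$ use the grid $\varepsilon_l\Gamma_l\mathbb Z$. Say that stage $k$ *visits* a grid point $y$ if $|g_k-y|\le2\Gamma_l$. Call $y$ *active* at stage $k$ if more than $\varepsilon_lN$ of the stages $1,\dots,k$ visit it. With $z_l$ a grid point nearest $z$, define

$$u_k^l(z)=\begin{cases}u_k(z_l)&\text{if $z_l$ is visited and active at stage $k$},\\-\min(\beta_k,\Gamma_l)&\text{otherwise.}\end{cases}$$

Since $|u_k(y)|\le|g_k-y|$, we have $|u_k^l|\le2\Gamma_l$. We omit the argument $z$ from now on.

(i) *Counting.* A stage visits at most $5/\varepsilon_l$ points, so at most $5/\varepsilon_l^2$ points ever become active. Number them in order of activation, breaking ties from left to right.

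For each integer $1\le i\le5/\varepsilon_l^2$ define a sequence as follows. Its $k$th term is $u_k(y)$ if the $i$th point $y$ has become active by stage $k$ and is visited then. Otherwise the term is $-\min(\beta_k,\Gamma_l)$. Add one sequence which always takes the latter value.

These sequences are predictable. For every $z$ and every sample point, $(u_k^l)_k$ coincides with one of them. Thus the increments $v_k^l=u_k^{l+1}-u_k^l$ coincide with a member of a fixed family of at most $\exp(C2^l)$ predictable sequences.

(ii) *Approximation.* Put $e_k^l=u_k^l-u_k$, and consider a stage with $|u_k|<\Gamma_l$. If it does not visit $z_l$, then $|g_k-z|>\Gamma_l$. This forces $u_k=-\beta_k$ with $\beta_k<\Gamma_l$, so $e_k^l=0$. If it visits $z_l$ and $z_l$ is active, then $|e_k^l|\le\varepsilon_l\Gamma_l$. At most $\varepsilon_lN$ stages remain, and each has $|e_k^l|\le3\Gamma_l$. By (3.6),

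$$\sum_{k:|u_k|<\Gamma_l}(e_k^l)^2\le10W_l^2.\tag{3.7}$$

As $\Gamma_l\to\infty$ and $W_l\to0$, it follows that $u_k=u_k^0+\sum_lv_k^l$.

(iii) *Increments.* From (3.5), the bound $|u_k^l|\le2\Gamma_l$ and $W_{l+1}\le W_l$,

$$(v_k^l)^2\le\begin{cases}2(e_k^l)^2+2(e_k^{l+1})^2,&|u_k|<\Gamma_l,\\ 2(e_k^{l+1})^2+18W_l\Psi(u_k),&\Gamma_l\le|u_k|<\Gamma_{l+1},\\ 16W_l\Psi(\Gamma_{l+1}),&\Gamma_{l+1}\le|u_k|.\end{cases}$$

For each $k$ the middle case occurs at most once. The numbers $\Psi(\Gamma_l)$ at least double at each level, so those arising in the last case sum to at most $2\Psi(u_k)$. With (3.7) this gives

$$\sum_lW_l^{-1}\sum_k(v_k^l)^2\le50\sum_k\Psi(u_k)+40\sum_lW_l.$$

The sum in the lemma is therefore at most

$$\sum_kY_ku_k^0+\sum_l\sum_k\Big\{Y_kv_k^l-\frac{(v_k^l)^2}{100W_l}\Big\}+\sum_lW_l.$$

No point is active at level $0$, so the first term is free of $z$ and has mean zero. By (i) and Lemma 2.1, the positive part of the supremum of the $l$th inner sum has mean at most $CK^22^lW_l$. Now use (3.6). ∎

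The last lemma serves for lower bounds. Let $p(\tau)$, $0\le\tau\le1$, be an affinely parametrized segment in $\Xi$. Since $\phi$ is concave and Lipschitz, there is a finite measure $\nu$ on $(0,1)$ such that

$$\phi(p(\tau))=\text{an affine function of }\tau-\int(\tau-z)^+\nu(dz).\tag{3.8}$$

LEMMA 3.4. *Assume* (B). *Let $\pi$ be a probability on $[0,1]$, and let $\Delta_n\ge0$ satisfy $\Delta_n\|p(1)-p(0)\|\le n^{-1/2}$. Put $I_n^\pm(z)=\int_{|\tau-z|\le\Delta_n}(\tau-z)^\pm\pi(d\tau)$. Then*

$$V_N\ge\tfrac12e^{-4\kappa}\sum_{n\le N}\int\min\{I_n^+(z),I_n^-(z)\}\,\nu(dz).$$

PROOF. Draw $\tau$ from $\pi$, and then draw the states independently from $p(\tau)$. Let $\hat\tau_n=E(\tau\mid X_1,\dots,X_{n-1})$. The $n$th risk of any procedure is at least $E\phi(p(\hat\tau_n))$, while $E\phi(p_N)\le E\phi(p(\tau))$ by concavity. Hence

$$V_N\ge\sum_n\int E\{(\tau-z)^+-(\hat\tau_n-z)^+\}\,\nu(dz).$$

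The integrand is the mean of the smaller of the two conditional expectations $E\{(\tau-z)^\pm\mid X_1,\dots,X_{n-1}\}$. Discard the values of $\tau$ with $|\tau-z|>\Delta_n$. The integrand is then seen to be at least

$$\min\{I_n^+(z),I_n^-(z)\}\int\min(dQ^+,dQ^-),$$

where $Q^\pm$ are mixtures, over the remaining $\tau$, of the laws of $n-1$ observations.

For $q,q'\in\Xi$, the Schwarz inequality and convexity of $1/x$ give

$$\int\frac{(q-q',f)^2}{(q',f)}\,d\mu\le\kappa\|q-q'\|^2.\tag{3.9}$$

Kullback–Leibler divergence is bounded by $\chi^2$ divergence, is additive over products, and is jointly convex. Thus $\mathrm{KL}(Q^+,Q^-)\le4\kappa$. The Bretagnolle–Huber inequality [3], $\int\min(dQ^+,dQ^-)\ge\frac12\exp\{-\mathrm{KL}(Q^+,Q^-)\}$, completes the proof. ∎

**4. Main theorems.** We first prove the two sides of (1.1), and then treat the procedures $\mathbf t^d$.

THEOREM 4.1. *Under* (A) *there is a strongly sequential procedure $\mathbf t$ such that*

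$$D_N(\boldsymbol\theta,\mathbf t)\le CU_N\quad\text{for all }N\text{ and }\boldsymbol\theta.$$

*The constant $C$ depends only on $m$ and $H$.*

PROOF. (i) We show that $V_N\le CU_N$ for fixed $N$. There are finitely many state sequences of length $N$, and the regret vectors of procedures form a bounded convex set. By the minimax theorem it suffices to find, for each prior on these sequences, a procedure with mean regret at most $CU_N$.

Let $q_k=E(\epsilon_{\theta_k}\mid X_1,\dots,X_{k-1})$ under the prior, and take decision $d^*(q_k^\circ,X_k)$. Put

$$u_k=\{\rho^\circ(q_k)-\rho^*(p_N)\}/(2A),\qquad \tilde u_{ki}=\max\{u_{ki},-\gamma(q_{ki})\}.$$

The mean regret is $2A\sum_kE(\epsilon_{\theta_k},u_k)$. The vector $\tilde u_k$ is a function of $\boldsymbol\theta,X_1,\dots,X_{k-1}$, and given these, $h(X_k)$ has mean $\epsilon_{\theta_k}$. With $Y_k=h(X_k)-q_k$, therefore,

$$E(\epsilon_{\theta_k},u_k)\le E(\epsilon_{\theta_k},\tilde u_k)=E(Y_k,\tilde u_k)+E(q_k,\tilde u_k).$$

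By Lemma 3.2 and (3.5), the mean regret is at most

$$Aw_0+2A\sum_{i=1}^mE\sum_k\{Y_{ki}\tilde u_{ki}-\tfrac12\Psi(\tilde u_{ki})\}.$$

In the filtration of the observations alone, the $Y_{ki}$ are martingale differences bounded by $2H$. Apply Lemma 3.3 with $g_k=\rho_i^\circ(q_k)/(2A)$ and $\beta_k=\gamma(q_{ki})$. Its supremum covers the random value $z=\rho_i^*(p_N)/(2A)$. By (3.4), $V_N\le CU_N$.

(ii) We remove the dependence on $N$. A procedure whose maximal total regret at time $n$ is at most $M$ obeys the same bound at each earlier time $n'$. To see this, continue a given sequence of length $n'$ by independent draws from $p_{n'}$. Each added risk is at least $\phi(p_{n'})$, and $E\phi(p_n)\le\phi(p_{n'})$. Thus $ED_n\ge D_{n'}$.

By (2.2), $U_n\to\infty$. For $i\ge0$ let $N_i$ be the largest $n$ with $U_n\le2^iU_1$. On successive blocks of lengths $N_0,N_1,\dots$, start afresh with procedures whose maximal regrets are at most $2CU_{N_i}$. By concavity of $\phi$, the total regret is at most the sum of the block regrets.

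If $N$ lies in block $i$, this sum is at most $4C2^iU_1$. For $i\ge1$ we have $N>N_{i-1}$, so $U_N>2^{i-1}U_1$. In all cases $D_N\le8CU_N$. ∎

THEOREM 4.1.1. *Under* (B), *$V_N\ge e^{-4\kappa}B_N/96$ for every $N$.*

PROOF. Fix $k\le N$ and $p\pm v\in\Xi$ with $\|v\|\le k^{-1/2}$. Take $p(\tau)=p+(2\tau-1)v$. By (3.8),

$$\delta\phi(p;v)=\int\min(z,1-z)\,\nu(dz).$$

In Lemma 3.4 let $\pi$ be the equal mixture of the uniform law and the point masses at $0$ and $1$. Let $\Delta_n=\frac12\min\{1,(k/n)^{1/2}\}$.

Suppose $z\le\frac12$. Then $I_n^+(z)\ge\Delta_n^2/6$. The same holds for $I_n^-(z)$ if $z>\Delta_n$, and otherwise the atom at $0$ gives $I_n^-(z)\ge z/3$. By symmetry, for every $z$ both quantities are at least $\min(z,1-z)\Delta_n^2/3$. Hence

$$V_N\ge\frac{e^{-4\kappa}}{24}\,\delta\phi(p;v)\sum_{n\le N}\min(1,k/n).$$

The sum is at least $k\{1+\log(N/2k)\}\ge\frac14k\log(eN/k)$. Take the supremum over $p$, $v$ and $k$. ∎

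COROLLARY 4.1. *Assume* (A) *and* (B).

(i) *With constants depending only on $m$, $H$ and $\kappa$,*

$$cB_N\le V_N\le CU_N\le C\{1+\log\log(eN)\}B_N.$$

(ii) *Always $V_N\ge c\,\omega(1)\log(eN)$. Moreover $V_N=O(\log N)$ if and only if $\omega(s)=O(s^2)$.*

(iii) *For $1\le\alpha<2$, $V_N=O(N^{1-\alpha/2})$ if and only if $\omega(s)=O(s^\alpha)$. The same holds with $o$ in place of $O$.*

(iv) *If $\omega(s)\asymp s^\alpha\{\log(1/s)\}^\beta$ as $s\to0$, then*

$$V_N\asymp N^{1-\alpha/2}(\log N)^\beta\quad(\alpha<2),\qquad V_N\asymp(\log N)^{\beta+1}\quad(\alpha=2).$$

PROOF. We have $U_N\le B_N\sum_{k\le N}\{k\log(eN/k)\}^{-1}$. Comparison with an integral gives (i).

The remaining upper bounds on $V_N$ follow by summation. The lower bounds and the necessity statements follow by taking $k=1$, $k=\lceil N^{1/2}\rceil$ or $k=N$ in $B_N$. In (iv), (2.2) forces $\beta\ge0$ when $\alpha=2$. ∎

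THEOREM 4.2. *Under* (A), *every response $d$ satisfies*

$$D_N(\boldsymbol\theta,\mathbf t^d)\le C\sum_{k\le N}\omega_d(k^{-1/2})+N\max_{\Xi}(\phi_d-\phi),$$

*where $C$ depends only on $P_1,\dots,P_m$ and $h$.*

PROOF. Let $\psi_x(\xi)=(\xi,f(x)d(\xi,x))$. Extend $\psi_x$ and $\phi_d=\int\psi_x\,d\mu$ by homogeneity to the nonnegative multiples of points of $\Pi$. Write $S_k=k\bar h_k$ and $S_0=0$.

Fix $k$, and put $e=\epsilon_{\theta_k}$ and $y=S_{k-1}+e$. Let $\mathcal V$ be the range of the covariance matrix of $h$ under $P_{\theta_k}$, and let $r$ be its dimension. Note that $\mathcal V\perp\mathbf 1$.

For concave $\psi$, let $M\psi(y,R)$ be $\psi(y)$ less the mean of $\psi$ on the sphere of radius $R$ about $y$ in $y+\mathcal V$. If $r=0$, set it to zero. It is nonnegative and convex in $R$, and vanishes at $R=0$.

(i) *One stage.* Let $G\ge0$ be a supporting affine function of $\psi$ at $y$, less $\psi$. For $v\in\mathcal V$ with $\|v\|\le4H$,

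$$G(y+v)\le2^rM\psi(y,8H).\tag{4.1}$$

Indeed, $G(y+v)$ is at most the mean of $G$ on the ball of radius $4H$ about $y+v$. This is at most $2^r$ times its mean on the ball of radius $8H$ about $y$, and spherical means of $G$ increase with the radius.

Let $w(x)=h(x)-e$ if this vector lies in $\mathcal V$, as it does $P_{\theta_k}$-almost surely, and let $w(x)=0$ otherwise. Then $\|w\|\le2H$. Put $g(x)=f(x)\,d((y+w(x))/k,x)$. Given the past, the $k$th risk is $\int(e,g)\,d\mu$. By (3.1) and (4.1),

$$\begin{aligned}(e,g)&=2(y+w,g)-(y+2w,g)-(S_{k-1},g)\\&\le2\psi_x(y+w)-\psi_x(y+2w)-\psi_x(S_{k-1})\\&\le\psi_x(y)-\psi_x(S_{k-1})+2^rM\psi_x(y,8H).\end{aligned}$$

Since $S_k-y$ has conditional mean zero, (4.1) also gives $E\phi_d(y)\le E\phi_d(S_k)+2^rEM\phi_d(y,8H)$. The $k$th risk is therefore at most

$$E\phi_d(S_k)-E\phi_d(S_{k-1})+2^mEM\phi_d(y,8H).\tag{4.2}$$

(ii) *Smoothing by earlier observations.* Suppose stage $k$ is the $j$th occurrence of its state. We claim that

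$$EM\phi_d(y,8H)\le C\omega_d(j^{-1/2}).\tag{4.3}$$

We may assume $r\ge1$. Let $T$ be the sum of $h(X_i)-e$ over the $j-1$ earlier occurrences. Then $y_0=y-T$ is independent of $T$, and $(\mathbf 1,y_0)=k$. Condition on $y_0$.

Let $\sigma$ be minus the distributional Laplacian of $z\mapsto\phi_d(y_0+z)$ on $\mathcal V$. It is a nonnegative measure. Jensen's formula for spherical means reads

$$M\phi_d(y_0+z,R)=c_r\int_0^R\sigma(B(z,t))\,t^{1-r}dt,$$

where $B(z,t)$ is a closed ball in $\mathcal V$. Together with convexity in $R$, it gives

$$M\phi_d(y,8H)\le M\phi_d(y,16H)-M\phi_d(y,8H)\le C\sigma(B(T,16H)),$$

$$\sigma(B(0,R))\le CR^{r-2}M\phi_d(y_0,2R)\le CR^{r-2}k\,\omega_d(2R/k).$$

By Fubini's theorem and Lemma 2.2,

$$\begin{aligned}E\sigma(B(T,16H))&\le Cj^{-r/2}\sum_{l\ge1}e^{-c(l-1)^2}\sigma(B(0,l\sqrt j))\\&\le Cj^{-1}\sum_{l\ge1}e^{-c(l-1)^2}l^{r-2}\,k\,\omega_d(2l\sqrt j/k).\end{aligned}$$

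Convexity of $\delta\phi_d(\xi;v)$ in $v$ gives $\omega_d(as)\le a\omega_d(s)$ for $0\le a\le1$. By this and (2.1),

$$k\,\omega_d(2l\sqrt j/k)\le j\,\omega_d(2l/\sqrt j)\le4l^2j\,\omega_d(j^{-1/2}).$$

This proves (4.3).

Now sum (4.2) over $k$. Each value of $j$ occurs at most $m$ times, and $E\phi_d(S_N)\le N\phi_d(p_N)$ by concavity. ∎

For $d=d^*$ the last term of Theorem 4.2 vanishes. By (3.2), $\omega_{d^*}(s)\le\sqrt m\,Ls$, where $L$ is the largest difference of two losses in one state. For the present $h$ this recovers Theorem 4.3 of [13], with a constant free of the number of decisions. Whenever $\omega_{d^*}(s)=O(\omega(s))$, the procedure $\mathbf t^{**}$ has total regret $O(U_N)$.

**5. Sequential compound decisions for two specified distributions.** Let $m=2$ and $P_1\ne P_2$. For $\xi=(1-\eta,\eta)$, obtain $\xi^\dagger$ by truncating $\eta$ to $[\frac12N^{-1/2},1-\frac12N^{-1/2}]$.

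THEOREM 5.1. *For $N\ge4$ and any compact $\mathfrak D$, the nonrandomized procedure with decisions $d^*(\bar h_k^\dagger,X_k)$ satisfies $D_N\le CU_N$. The constant depends only on $P_1$, $P_2$ and $h$.*

PROOF. First, $d(\xi,x)=d^*(\xi^\dagger,x)$ is a response. For $\xi=\xi^\dagger$, (3.1) is clear. Otherwise regard the left side of (3.1) less the right as an affine function of the prior, with the two decisions held fixed. It is nonpositive at $\xi^\dagger$ and nonnegative at $\xi'^\dagger$, and it is identically zero if these points coincide. Since $\xi^\dagger$ lies between $\xi$ and $\xi'^\dagger$, it is nonpositive at $\xi$.

Write $\xi^\dagger=q(\xi)^\circ$ with $q(\xi)\in\Xi$, so that $\rho_d(\xi)=\rho^\circ(q(\xi))$. The map $q(\cdot)$ is 2-Lipschitz, and $\|q(p)-p\|\le s_0$ on $\Xi$. Lemma 3.1 gives $N\max_\Xi(\phi_d-\phi)\le3Aw_0$.

Next let $q,q'\in\Xi$ and $t\ge\max(s_0,\|q-q'\|)$. Two uses of Lemma 3.1 give

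$$(q+t\epsilon_i,\rho^\circ(q)-\rho^\circ(q'))\le2A\Lambda(t),\qquad(q,\rho^\circ(q')-\rho^\circ(q))\le3A\Lambda(t).$$

Adding these and using symmetry, $|\rho_i^\circ(q)-\rho_i^\circ(q')|\le5A\gamma(t)$. By (3.2), $\omega_d(s)\le C\Lambda(s)$ for $s\ge s_0$. Finally,

$$\sum_{k\le N}\Lambda(k^{-1/2})\le\sum_js_j^{-2}\Lambda(s_{j+1})\le4\sum_jw_j.$$

Apply Theorem 4.2 and (3.4). ∎

Now consider testing, where an error costs $b>0$ in state 1 and $a>0$ in state 2. As in [13], take $\mu=aP_2+bP_1$ and $Z=bf_1$. Let $\nu$ be the image of $\mu$ under $Z$. Under (B), $\nu$ is carried by $(0,1)$. The test which decides for state 2 when $Z<q$ has risk

$$a\eta+\int_{z<q}(z-\eta)\,\nu(dz)\tag{5.1}$$

against $(1-\eta,\eta)$. Thus $\phi(1-\eta,\eta)=a\eta-\int(\eta-z)^+\nu(dz)$, and its second difference with step $t$ in $\eta$ is

$$\int(t-|z-\eta|)^+\,\nu(dz).\tag{5.2}$$

COROLLARY 5.1. *In a testing problem satisfying* (B), *$\liminf V_N/\log N>0$. Further, $V_N=o(N^{1/2})$ if and only if $\nu$ has no atoms, and $V_N=O(\log N)$ if and only if $\nu$ has a bounded density.*

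PROOF. By (5.2), $\omega(1)>0$, and the two conditions on $\nu$ are equivalent to $\omega(s)=o(s)$ and $\omega(s)=O(s^2)$ respectively. Apply Corollary 4.1. ∎

The conditions on $\nu$ are (I) and (II) of [13]. Under (II) the total regret can be kept bounded when all observations precede all decisions [8]. The logarithm is therefore a real cost of deciding sequentially.

EXAMPLE. Let $a=b=1$. For Robbins's problem of $N(-1,1)$ against $N(1,1)$, $\nu$ has a bounded density. Hence $V_N/N\asymp N^{-1}\log N$.

For standard Cauchy laws centered at $-1$ and $1$, put $x=\sqrt2\tan(\alpha/2)$. Then $Z=\frac12-8^{-1/2}\sin\alpha$, and the density of $\alpha$ on $(-\pi,\pi)$ is bounded above and away from zero. By (5.2), $\omega(s)\asymp\omega_{d^*}(s)\asymp s^{3/2}$. Hence $V_N/N\asymp N^{-3/4}$, and $\mathbf t^{**}$ attains this order. The results of [13] give $o(N^{-1/2})$ here.

We next show that either side of (1.1) can be the true order when the two differ.

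THEOREM 5.2. *For each $N=4^J$, $J\ge8$, there are two testing problems, with $H$ and $\kappa$ bounded by absolute constants, for both of which*

$$\omega(s)\asymp s^2/\log(e^2+s\sqrt N),\qquad0<s\le1.$$

*In the first, $V_N\asymp B_N\asymp1$. In the second, $V_N\asymp U_N\asymp\log\log N$. All implied constants are absolute.*

PROOF. Given a nonzero finite measure $\nu$ on $[\frac14,\frac34]$, take $\mu=\nu$, $bf_1(x)=x$ and $af_2(x)=1-x$, where $a,b$ are the normalizing constants. Then $Z(x)=x$ and $\frac19\le f_1/f_2\le9$.

The difference $E_1X-E_2X$ is at least four times the variance of the normalized $\nu$. That variance is bounded below in both constructions, so an affine $h$ has $H$ bounded.

By (5.2), $\omega(s)$ is comparable to $s$ times the largest mass of an interval of length $s$. Put $\ell(t)=1/\log(e^2+t\sqrt N)$. Once the stated form of $\omega$ is checked, the orders of $B_N$ and $U_N$ follow. By (1.1) it then remains to prove $V_N\le C$ in the first problem and $V_N\ge c\log J$ in the second.

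(i) Let $\nu$ have density $\ell(z-\frac14)$. Since $\ell(t)$ decreases and $\sqrt t\,\ell(t)$ increases,

$$\ell(y)(y-x)\le\int_x^y\ell(t)\,dt\le2\ell(y)(y-x),\qquad0\le x\le y.\tag{5.3}$$

This gives the form of $\omega$. It also shows that the normalized density is at least $1$, which bounds the variance below.

Fix a prior on state sequences. Let $q_k$ be the conditional probability that $\theta_k=2$ given $X_1,\dots,X_{k-1}$, and use the test with threshold $q_k$. Let $p=\frac14+y$ be the final proportion of 2's, truncated to $[\frac14,\frac34]$. The truncation does not change the Bayes test. Put

$$Y_k=h_2(X_k)-q_k,\qquad\zeta=\nu[0,p],\qquad u_k=\zeta-\nu[0,q_k].$$

By (5.1) and the conditioning used in Theorem 4.1, the mean regret is

$$E\sum_k\Big\{Y_ku_k-\int_{q_k}^p(z-q_k)\,\nu(dz)\Big\},\tag{5.4}$$

with an oriented integral.

This integral is at least $u_k^2/\{8\ell(y)\}$. For $q_k>p$, that holds because the density between the limits is at most $\ell(y)$. For $q_k\le p$, put $x=(q_k-\frac14)^+$. The integral is then at least $\ell(y)(y-x)^2/2$, while $u_k\le2\ell(y)(y-x)$ by (5.3).

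Choose $l\ge1$ with $2^l\le1/\ell(y)<2^{l+1}$. Then $0\le\zeta\le y\le N^{-1/2}\exp(2^{l+1})$. Round $\zeta$ down to a multiple $\zeta'$ of $2^{-l}N^{-1/2}$, and put $u_k'=\zeta'-\nu[0,q_k]$. For each $l$ there are at most $\exp(2^{l+2})$ possible values of $\zeta'$. Since $u_k^2\ge\frac12(u_k')^2-(\zeta-\zeta')^2$, the sum in (5.4) is at most

$$N^{-1/2}\Big|\sum_kY_k\Big|+1+\sum_k\{Y_ku_k'-2^{l-4}(u_k')^2\}.$$

The first term has mean at most $2H$. By Lemma 2.1, the supremum of the last term over $l$ and $\zeta'$ exceeds $t$ with probability at most

$$\sum_{l\ge1}\exp\{2^l(4-t/(32H^2))\}.$$

Its integral over $t\ge256H^2$ is bounded. The minimax theorem gives $V_N\le C$.

(ii) Let $F$ be the set of positive integers of the form $J-2^l$, $l\ge2$. Let $\pi$ be the law of $\frac14+\sum_{i\ge1}\chi_i2^{-i-1}$, where $\chi_i=0$ for $i\in F$ and the other $\chi_i$ are independent fair binary digits. Put $\nu=\pi/J$. Any four consecutive positions include at most one member of $F$. In particular, the variance is bounded below.

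Fixing the first $j$ digits gives a *cell of order $j$*, an interval of length $2^{-j-1}$. Each has $\pi$-mass

$$\pi_j=2^{-j+|F\cap[1,j]|}\asymp\frac{J2^{-j}}{1+(J-j)^+}\asymp J2^{-j}\ell(2^{-j}).$$

This gives the form of $\omega$.

Apply Lemma 3.4 with $p(\tau)=(1-\tau,\tau)$, this $\pi$, $\Delta_1=0$, and $\Delta_n=2^{-j-1}$ for $4^{j-1}<n\le4^j$, $1\le j\le J$. A cell of order $j$ contains 8 or 16 cells of order $j+4$, of equal mass. Remove the two leftmost and the two rightmost. At least half the mass remains, and each remaining point $z$ is at distance at least $2^{-j-5}$ from both extreme subcells. Thus $I_n^\pm(z)\ge2^{-j-9}\pi_j$, and

$$V_N\ge c\sum_{j=1}^J4^j\,J^{-1}2^{-j}\pi_j\ge c\sum_{j=1}^J\frac1{J-j+1}\ge c\log J.\qquad∎$$

**6. Comments.**

(i) Condition (B) enters only through (3.9). If every coordinate of $q'$ is at least $\varepsilon$, then (3.9) holds with $\kappa=m/\varepsilon$ for arbitrary distributions. Without (B), Theorem 4.1.1 therefore holds for the modulus $\omega_\varepsilon$ computed on that part of $\Xi$. Under (A), (1.1) remains true whenever $\omega\asymp\omega_\varepsilon$ for some $\varepsilon>0$, with $c$ depending on $\varepsilon$ and on that comparison. We make no two-sided claim when this condition and (B) both fail.

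(ii) The proofs of Theorems 4.1 and 4.1.1 apply also to the repeated game with revealed states. There $\mathfrak D$ supplies the risk vectors and $h(X_k)=\epsilon_{\theta_k}$. For bounded losses with $\omega\asymp\omega_\varepsilon$ and fixed $m$, they reduce the gap in the characterization of [6] from $\log N$ to $\log\log N$. This covers two-state losses whose envelope has bounded curvature near the endpoints.

(iii) In the empirical Bayes problem the states are independent with unknown law $\xi$, and the total risk is compared with $N\phi(\xi)$. Theorem 4.1 carries over because $E\phi(p_N)\le\phi(\xi)$. The proof of Lemma 3.4 bounds this regret from below directly. Hence (1.1) holds for that problem too, which sharpens Theorem 6.1 of [13]. In particular, under (A) and (B), arbitrary state sequences cost at most a factor $O(\log\log N)$ more than independent ones.

(iv) The procedure of Theorem 4.1 comes from the minimax theorem and may be randomized. Theorems 4.2 and 5.1 give explicit nonrandomized procedures of the same order when $\omega_{d^*}=O(\omega)$ or $m=2$. We do not know whether a rule based only on $\bar h_k$ and $X_k$ attains $U_N$ in every problem with $m\ge3$.
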